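# Tight One-Pass Memory Bounds for Fair $k$-Median and $k$-Means in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair data summarization, $n$ points are split into $m$ groups, and $k$ of the points are chosen as centers under a quota for each group. For $k$-center, one pass with memory independent of $n$ gives a constant ratio. We determine what one pass can achieve for $k$-median, $k$-means, and every other symmetric norm of the distances to the centers. Let $\varphi(j)$ be the norm of a vector of $j$ ones. For $m\ge2$, integer doubling dimension $d\ge1$, and $2mk\le s\le n/120$, the best ratio with memory $s$ is
$$1+\Theta\!\left(\frac{\varphi(n)}{\varphi(s)}\Big(\frac{mk}{s}\Big)^{1/d}\right).$$
The upper bound is deterministic, stores $s$ weighted points, and searches them exhaustively after the pass. The lower bound holds for randomized algorithms with $s$ bits, even when the groups arrive in batches. For fixed $m,k,d$, a constant ratio therefore takes memory of order $n^{d/(d+1)}$ for $k$-median and $n^{d/(d+2)}$ for $k$-means, up to the size of a stored point. The same exponents hold in $\mathbb R^d$, where they survive every relaxation of the quotas that limits some group to fewer than $k$ centers. If the order is random, except that an adversary may withhold $t$ points, and the aspect ratio is polynomial, then $t$ replaces $n$ in these two bounds, up to polylogarithmic factors.

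## 1 Introduction

Fair clustering for data summarization selects a few records to represent a dataset while limiting how many come from each demographic group (Kleindessner, Awasthi, and Morgenstern 2019). The centers must be actual records, since only records belong to groups. The quality of a summary can be measured by the largest distance to a center ($k$-center), the sum of the distances ($k$-median), or the sum of their squares ($k$-means).

Large datasets are often read once, with room for only a small part of them. Guo et al. (2026) gave a one-pass $(5+\epsilon)$-approximation for fair $k$-center that keeps a $\lambda$-independent set for each group. They closed by proposing fair $k$-center, $k$-median and $k$-means in doubling and Euclidean spaces as the next targets. This paper settles the one-pass memory of these problems in doubling metrics.

The answer is polynomial in $n$ even on a line. Take two groups with quota one each. Red points arrive at some of the positions $1,\dots,s$. Then about $n$ blue points arrive at one position $i\le s$, and a remote blue point uses up the blue quota. The $k$-median cost is at most $s^2$ if a red point appeared at $i$, and $\Omega(n)$ otherwise. So a constant-ratio algorithm must remember $\Omega(\sqrt n)$ bits. We show that the general form of this obstruction determines the optimal ratio.

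### 1.1 Related Work

**Quotas on the centers.** Offline fair $k$-center has a 3-approximation (Chen et al. 2016; Jones, Nguyen, and Nguyen 2020). Fair $k$-median is a case of matroid median, which has a $(7.081+\epsilon)$-approximation (Krishnaswamy, Li, and Sandeep 2018). Constant ratios for higher powers of the distance are also known (Vakilian and Yalçıner 2022). Chakrabarty and Swamy (2019) studied clustering under symmetric norms.

**Fair $k$-center in streams.** Kale (2019) gave one-pass algorithms for matroid center and an $\Omega(k^2)$-bit lower bound for partition matroids. We borrow his device of exhausting quotas with isolated points. Guo et al. (2026) also studied *semi-structured* streams, in which each group arrives as one batch, and Lin et al. (2026) obtained better ratios in Euclidean space.

Summaries of size $mk\cdot(1/\epsilon)^{O(d)}$ in doubling metrics are due to Gan et al. (2023) and Ceccarello, Pietracaprina, and Pucci (2024). The $k$-center case of our upper bound is essentially theirs. Our first algorithm is the doubling algorithm of Charikar et al. (1997) with the groups kept apart. What is new is its guarantee for other objectives and the proof that this guarantee is optimal.

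**Sum objectives in streams.** Without quotas, memory polylogarithmic in $n$ gives a constant ratio for metric $k$-median (Charikar, O'Callaghan, and Panigrahy 2003), and ratio $1+\epsilon$ for both objectives in $\mathbb R^d$ (Har-Peled and Mazumdar 2004). Summaries that move each point a short distance also preserve constraints on the *assignment* of points to centers (Schmidt, Schwiegelshohn, and Sohler 2019; Schmidt and Wargalla 2021). These summaries need not retain the records that a solution with center quotas must use. We know of no earlier tight memory bound for sum objectives with such quotas.

### 1.2 Our Contributions

Write
$$B(j,s)=\frac{\varphi(j)}{\varphi(s)}\Big(\frac{mk}{s}\Big)^{1/d}.$$
All quotas are positive, $m\ge2$, and $d\ge1$ is an integer. The upper bounds below allow exhaustive search after the pass.

- **Algorithm.** A deterministic summary of $s\ge2mk$ points gives ratio $1+O(B(n,s))$ in dimension $d$. The same summary serves all norms and quotas (Theorem 1).
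- **Matching lower bound.** For every norm, every quota vector and $2mk\le s\le n/120$, an algorithm with $s$ bits has ratio $1+\Omega(B(n,s))$ in doubling dimension $d$. It has ratio $\Omega(B(n,s))$ in every $d$-dimensional normed space. Both bounds hold on semi-structured streams, and for merely estimating the cost (Theorem 2).
- **Relaxed quotas.** In normed spaces and for fixed $k$, the bound $\Omega(B(n,s))$ persists as long as one group is limited to $k-1$ centers (Theorem 3).
- **Every metric space.** For fixed $m$ and $k$, the summary is optimal in each individual metric space, up to constant factors and the size of a stored point (Theorem 4).
- **Arrival order.** Given a bound on the aspect ratio, random order admits ratio $1+\epsilon$ with $mk\cdot O(1/\epsilon)^d$ points, up to logarithmic factors. An adversary who can withhold $t$ points brings back the trade-off, with about $t$ in place of $n$ (Theorem 5).

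The constants in Theorems 1 and 2 are absolute. In particular, they do not depend on the dimension or the norm.

## 2 Preliminary and Algorithmic Framework

The input is a collection $S=S_1\cup\dots\cup S_m$ of $n$ points in a metric space, each belonging to one group. Several points may share a location. The quotas are integers $k_l\ge1$ with sum $k$. A nonempty set $C\subseteq S$ is *fair* if $|C\cap S_l|\le k_l$ for all $l$.

Fix a norm on $\mathbb R^n$ that is invariant under permutations and sign changes. Such a norm is monotone on nonnegative vectors. Shorter vectors are padded with zeros. We minimize
$$\operatorname{cost}(C)=\big\|(\operatorname{dist}(x,C))_{x\in S}\big\|$$
over fair sets. Let $C^*$ be an optimal set and $\mathrm{OPT}$ its cost. The norms $\ell_1,\ell_2,\ell_\infty$ give $k$-median, $k$-means and $k$-center. For the usual sum-of-squares form of $k$-means, our ratios should be squared.

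Normalize $\varphi(1)=1$ and put $\varphi(0)=0$. For $a\le b$, the vector of $b$ ones is $b/a$ times an average of vectors with $a$ ones. With monotonicity, this gives
$$\varphi(a)\ge\min\{1,a/b\}\,\varphi(b)\qquad(1\le a,b\le n).\tag{1}$$

A space has *doubling dimension at most $d$* if every ball is covered by $2^d$ balls of half its radius. We say that $S$ has *dimension $d$* if it lies in such a space or in a $d$-dimensional normed space. In either case, a set of diameter at most $D$ with pairwise distances at least $\mu$, where $0<\mu\le D$, has at most
$$(4D/\mu)^d\tag{2}$$
points. This follows by repeated halving in the first case and by comparing volumes in the second.

An algorithm reads each point with its group label once and answers at the end. Its memory is the size of its state during the pass. A randomized algorithm must succeed with probability at least $2/3$. The lower bounds allow unlimited time, free randomness, and advance knowledge of the ambient space and all parameters.

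### 2.1 Algorithmic Framework

We use the two stages of Guo et al. (2026).

- **Streaming stage.** Store some input points with integer weights. The weights describe a map $\pi$ from $S$ to the stored points: the weight of $p$ is $|\pi^{-1}(p)|$.
- **Post-streaming stage.** Among fair sets of stored points, minimize $\widehat{\operatorname{cost}}(C)=\|(\operatorname{dist}(\pi(x),C))_{x\in S}\|$. By symmetry, the weights determine this value.

### 2.2 The Streaming Stage

**Definition 1.** A set is *$\lambda$-independent* if its pairwise distances exceed $\lambda$.

We keep one such set per group and let the budget $s\ge m$ determine $\lambda$.

> **Algorithm 1: Independent sets with a common threshold**
>
> Start with $\lambda=0$ and $\Gamma_1=\dots=\Gamma_m=\emptyset$. For each arriving $x\in S_l$:
>
> 1. If some $p\in\Gamma_l$ is within $\lambda$ of $x$, add one to its weight. Otherwise insert $x$ into $\Gamma_l$ with weight one.
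> 2. If $s+1$ points are now stored (an *overflow*), let $\mu$ be the least distance between two stored points of the same group, and set $\lambda=2\mu$. Then scan each group's set. Keep a point if it is farther than $\lambda$ from those already kept in that set. Otherwise pass its weight to one of them within $\lambda$.

**Lemma 1.** *At most $s$ points are stored between arrivals. At the end, each $x$ has a representative $\pi(x)$ in its own group with $\operatorname{dist}(x,\pi(x))\le2\lambda$.*

*Proof.* Each $\Gamma_l$ is always $\lambda$-independent. So $\mu$ exceeds the old threshold, and an overflow at least doubles $\lambda$. It also removes at least one point of the closest pair. The unit of weight belonging to $x$ moves at most once under each threshold, by at most that threshold, and stays in its group. The thresholds sum to at most twice the last one. ∎

The key fact is that an overflow certifies a large optimum, because the stored points must themselves be served.

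**Lemma 2.** *If $S$ has dimension $d$ and $2mk\le s\le n$, the final threshold satisfies*
$$2\lambda\le\frac{128}{\varphi(s)}\Big(\frac{mk}{s}\Big)^{1/d}\mathrm{OPT}.$$

*Proof.* Without an overflow, $\lambda=0$. Otherwise consider the $s+1$ points present at the last overflow, so that $\lambda=2\mu$. Put $q=s/(2mk)\ge1$ and $\rho=\mu q^{1/d}/8$.

A ball of radius $\rho$ contains at most $q$ of these points from any one group. Indeed, it contains at most one if $2\rho<\mu$, and otherwise (2) applies. Hence at most $mkq=s/2$ of the points are within $\rho$ of $C^*$. More than $s/2$ are farther away, so (1) gives $\mathrm{OPT}\ge\rho\,\varphi(s)/2$. Thus $4\mu\le64\,q^{-1/d}\,\mathrm{OPT}/\varphi(s)$, and $q^{-1/d}\le2(mk/s)^{1/d}$. ∎

## 3 Post-streaming Stage of Fair Clustering

A summary causes two errors: the points move, and the optimal centers may be missing.

**Lemma 3.** *Let $e_x=\operatorname{dist}(x,\pi(x))$. Assign each $x$ to a nearest center $o(x)\in C^*$, and let $f_x$ be the distance from $o(x)$ to the nearest stored point in the group of $o(x)$. A $\kappa$-approximate solution $C$ of the post-streaming problem satisfies*
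$$\operatorname{cost}(C)\le\kappa\big(\mathrm{OPT}+\|f\|+\|e\|\big)+\|e\|.$$

*Proof.* Replace each optimal center by the nearest stored point of its group. The resulting set is fair and costs at most $\mathrm{OPT}+\|f\|$. By the triangle inequalities of the metric and the norm, $\operatorname{cost}$ and $\widehat{\operatorname{cost}}$ differ by at most $\|e\|$ on every set. Apply this to the replacement set and to $C$. ∎

**Theorem 1.** *If $S$ has dimension $d$ and $2mk\le s\le n$, then Algorithm 1 followed by exhaustive search has ratio at most $1+384\,B(n,s)$, in every arrival order.*

*Proof.* By Lemma 1, all entries of $e$ and $f$ are at most $2\lambda$. By Lemma 2, both norms are at most $2\lambda\varphi(n)\le128\,B(n,s)\,\mathrm{OPT}$. Apply Lemma 3 with $\kappa=1$. ∎

For $k$-median and $k$-means, the offline algorithms of Section 1.1 can replace the search. Lemma 3 then gives ratio $O(1+B(n,s))$ in polynomial time.

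## 4 Lower Bound for Semi-structured Datasets

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix a symmetric norm, positive quotas for $m\ge2$ groups, an integer $d\ge1$, and $2mk\le s\le n/120$.*

1. *In some metric space of doubling dimension at most $d$, every randomized one-pass algorithm with $s$ bits has ratio at least $1+cB(n,s)$. The size and aspect ratio of this space are polynomial in $n$.*
2. *In every $d$-dimensional normed space, every such algorithm has ratio at least $cB(n,s)$.*

*Both claims hold when the groups arrive in batches, in a suitable fixed order. Both also hold for estimating $\mathrm{OPT}$.*

### 4.1 Overview of the Reduction

Alice feeds the algorithm many possible centers and sends its state to Bob. Bob then makes one of them valuable by placing half of the stream near it. We use a standard information argument, stated so that it also serves Section 5.

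**Lemma 4.** *Alice holds a table with $N$ columns, whose entries are independent uniform $w$-bit symbols. Bob independently queries one uniform entry in each row, and receives $s$ bits from Alice. Suppose that, with probability at least $2/3$, he names $q\ge1$ rows and their queried symbols correctly. Then $s\ge N(2wq/3-1)$ and $s\ge N/13$.*

*Proof.* By averaging, fix the coins of the protocol. Let $Y$ be the table, $\Pi$ the message, and $a$ the vector of queried columns. The $N$ simultaneous cyclic shifts of $a$ select disjoint, independent sets of entries. Their mutual informations with $\Pi$ therefore sum to at most $s$. Averaging gives $I(\Pi;Y_a\mid a)\le s/N$.

If $Y_a$ were independent of $(\Pi,a)$, Bob would succeed with probability at most $2^{-wq}$. By data processing, $s/N$ is at least the binary relative entropy $D(2/3\,\|\,2^{-wq})$. This is at least $2wq/3-1$, and also at least $D(2/3\,\|\,1/2)>1/13$. ∎

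### 4.2 Construction

**Groups.** We choose a set $I$ of groups that carry Alice's bits, a *blocked* group $l^\circ$, and a number $h$.

- If $m=2$, let $I$ consist of a group with the larger quota, let $h$ be that quota, and let $l^\circ$ be the other group.
- If $m\ge3$, call the $\lceil m/3\rceil$ groups with the largest quotas *late*, and let $h$ be their total quota. Let $l^\circ$ be another group, and let $I$ contain the rest.

In both cases $h\ge k/3$ and $|I|\ge m/4$. Let $g=2^b$ satisfy $14s\le h|I|g<28s$, and put $R=4g^{1/d}$. Then $g<336s/(mk)$.

The stream will have a fixed number of *light* points, at most $57s$. The remaining $W\ge n/2$ points are copies of one *heavy* point. By (1),
$$\beta:=\frac{\varphi(W)}{R\,\varphi(57s)}=\Omega(B(n,s)),\tag{3}$$
with an absolute constant. Let $\theta$ be the least power of two that is at least $\max\{1,1/\beta\}$. Let $M$ be the least power of two exceeding $n\max\{R,4\theta\}$. Since $\beta\ge1/R$, these numbers are polynomial in $n$.

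**The space.** A location is a bit string $(j,a,\sigma)$, consisting of a *region* $j$, a *leaf* $a\in\{0,1\}^b$, and a *mirror bit* $\sigma$. We give each bit position a weight.

- The leaf bits take weights $1,2,4,\dots$ in increasing order, $d$ bits per weight, skipping $2\theta$ and $4\theta$. These weights are at most $R$.
- The mirror bit has weight $4\theta$.
- The $\lceil\log_2k\rceil$ region bits have weights $M,2M,4M,\dots$.

The distance between two strings is the largest weight on which they differ, with one exception: strings that differ only in the mirror bit are at distance $4\theta-1$.

**Lemma 5.** *This is a metric of doubling dimension at most $d$.*

*Proof.* Without the exception, the distance is an ultrametric. The shortened pairs form a matching, so a triangle contains at most one. If its other sides are $y,y'\ge1$, then $y\le\max\{y',4\theta\}\le y'+4\theta-1$. The triangle inequality is therefore preserved.

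Consider a ball of radius $\rho>0$. If $\rho\notin[4\theta-1,4\theta)$, it consists of the strings that agree with its center on all weights above $\rho$. At most $d$ positions have weight in $(\rho/2,\rho]$. Fixing them gives a cover by $2^d$ balls of radius $\rho/2$. If $\rho\in[4\theta-1,4\theta)$, the ball consists of a ball of radius $\theta\le\rho/2$ and one more point. ∎

**The stream.** We use $k$ regions: $h$ *sites* and $k-h$ *outposts*. Each outpost is a single location at which Alice places one point. There are $k_{l^\circ}$ outposts of group $l^\circ$. If $m\ge3$, there are also $k_l$ outposts of each group $l\in I$.

Alice has a bit for each site $j$, group $l\in I$, and leaf $a$. The bits with $a=0$ are fixed to one, which leaves $h|I|(g-1)>13s$ free bits. For each bit she places a point at $(j,a,0)$. Its group is $l$ if the bit is one and $l^\circ$ otherwise. She sends her points in batches, with $l^\circ$ last.

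Bob wants the free bit $(j^*,l^*,a^*)$. He sends $W$ copies of the heavy point, in group $l^\circ$, at $(j^*,a^*,\sigma^*)$. The bit $\sigma^*$ is chosen below.

If $m\ge3$, Bob then distributes the $h$ quota units of the late groups. One unit goes to an outpost of group $l^*$, where he adds one point of that unit's group. The others go to the sites $j\ne j^*$, one each. In such a site he adds a point of the unit's group at every location $(j,a,0)$. He sends these points in batches too.

The stream is semi-structured and has at most $h|I|g+hg+k\le57s$ light points. Call the point of group $l^*$ at $(j^*,a^*,0)$ the *target*. It is present exactly when Bob's bit is one.

**Lemma 6.** *There is a vector $v$, independent of Alice's bits, with at most $57s$ entries in $[0,R]$, such that the following holds for $F(y)=\|(v,y\mathbf 1_W)\|$. A fair set of cost below $M$ has exactly one center in site $j^*$. That center belongs to group $l^*$, and the cost is $F(y)$, where $y$ is its distance to the heavy point. Every point of group $l^*$ in site $j^*$ occurs in such a set.*

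*Proof.* A region without a center contributes a distance of at least $M$. So each of the $k$ regions has exactly one center. The outposts then exhaust the quotas of $l^\circ$ and of all groups in $I\setminus\{l^*\}$. Site $j^*$ contains no late group, so its center belongs to $l^*$.

Conversely, take any point of group $l^*$ in site $j^*$. If $m=2$, add the outposts and the point at leaf $0$ of every other site. If $m\ge3$, add one late point for each unit that Bob distributed, and Alice's points at the remaining outposts. This set is fair and has a center in every region, so it costs less than $M$.

In all these solutions, the center of each site has mirror bit $0$. Within a site, all leaves carry equally many light points. Addition modulo two acts transitively on the leaves by isometries. Hence the multiset $v$ of light distances does not depend on which leaves hold the centers. ∎

The function $F$ is convex and nondecreasing on $[0,\infty)$. Moreover,
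$$F(0)\le R\,\varphi(57s)=\varphi(W)/\beta,\qquad F(y)\ge y\,\varphi(W).\tag{4}$$
We distinguish Case (1), where $\beta\ge2$, from Case (2), where $\beta<2$.

### 4.3 Processing of Case (1)

Set $\sigma^*=0$ and $r=0$. The heavy point is at distance $r$ from the target and at least $r+1$ from every other leaf. By (4), $F(r+1)/F(r)\ge\beta\ge1+\beta/12$.

### 4.4 Processing of Case (2)

Here the light points could hide a unit change in the heavy distances, so we move the heavy point away until it dominates the norm. Set $\sigma^*=1$ and $r=4\theta-1$. The heavy point is again at distance $r$ from the target and at least $r+1$ from every other leaf.

Since $1/\beta\le\theta\le2/\beta$ and $\theta\ge1$, we have $3/\beta\le r\le8/\beta$. Thus (4) gives $F(r)\ge3F(0)$. By convexity,
$$F(r+1)-F(r)\ge\frac{F(r)-F(0)}{r}\ge\frac{2F(r)}{3r}\ge\frac{\beta}{12}F(r).$$

*Proof of Theorem 2.* In both cases $M>F(r+1)\ge(1+\beta/12)F(r)$. By Lemma 6, $\mathrm{OPT}\le F(r)$ if the target is present, while every fair set without the target costs at least $F(r+1)$.

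A successful algorithm with ratio below $1+\beta/12$ therefore outputs the target exactly when Bob's bit is one. An estimate of $\mathrm{OPT}$ within that ratio also reveals the bit. Lemma 4, with one row and more than $13s$ columns, rules this out. Together with (3), this proves the first claim.

For the second claim, take a maximal set with pairwise distances at least one in a ball of radius $g^{1/d}$. The unit balls around its points cover that ball, so by volume it has at least $g$ points. Use translates of $g$ such points as the sites, keep all regions at least $M$ apart, and put the heavy point at the location of the target.

The quota argument of Lemma 6 is unchanged. If the target is present, then $\mathrm{OPT}\le R\varphi(57s)$. Every fair set without it costs at least $\varphi(W)$. The gap is at least $\beta$, and the same reduction applies. ∎

Solving $B(n,s)=\Theta(\epsilon)$ with $\varphi(j)=j^{1/z}$ gives the memory for a prescribed ratio.

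**Corollary 1.** *Fix $z\ge1$, let $\epsilon>0$, and put*
$$s^*=n^{\frac d{d+z}}\,(mk)^{\frac z{d+z}}\,\epsilon^{-\frac{dz}{d+z}}.$$
*Suppose $C_zmk\le s^*\le n/C_z$ for a sufficiently large constant $C_z$. For the $\ell_z$ objective in doubling dimension $d$, ratio $1+\epsilon$ is attained with $O(s^*)$ stored points and requires $\Omega(s^*)$ bits. The constants depend only on $z$.*

Every $n$-point metric has doubling dimension at most $\lceil\log_2n\rceil$, and for this $d$ we have $1/2\le(mk/s)^{1/d}\le1$. In general metrics the optimal ratio is therefore $\Theta(\varphi(n)/\varphi(s))$ throughout the range of Theorem 2. For $k$-median this is $\Theta(n/s)$.

The gap between points and bits disappears if each record carries a tag of $w\ge\log_2n$ bits that must be reported with it. Set all of Alice's bits to one and let the tags form her table. Lemma 4 then gives $\Omega(sw)$ bits, while Algorithm 1 uses $O(sw)$ bits on the space of Lemma 5.

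## 5 Relaxed Quotas and Arbitrary Metrics

### 5.1 Relaxed Quotas

If every group may supply $k$ centers, unconstrained streaming algorithms apply. For fixed $k$, no weaker relaxation changes the exponents.

**Theorem 3.** *Fix a $d$-dimensional normed space, a group $l^\circ$, and an integer $1\le u\le k-k_{l^\circ}$. Allow an algorithm to output $k-u$ points of $S_{l^\circ}$ and any number of other input points. If it makes one pass with $s$ bits, where $k\le s\le un/(4k)$, then its ratio against the fair optimum is at least*
$$\frac1{192}\Big(\frac uk\Big)^2\,\frac{\varphi(n)}{\varphi(s)}\Big(\frac us\Big)^{1/d}.$$

*Proof.* Let $g=\lfloor s/u\rfloor+1\le2s/u$, so that $kg\le n/2$. Take $k$ sites, each with $g$ locations and diameter at most $2g^{1/d}$, such that all $kg$ locations are at least one apart. Assign $k_l$ sites to each group $l$.

Alice has a $k\times g$ table with entries in $\{0,\dots,7\}$. For each location she sends a point of the site's group, shifted in a fixed direction by its entry divided by $32n$. Bob queries one location per site. He splits the remaining points evenly among these unshifted locations, all in group $l^\circ$. Each location receives at least $n/(4k)$ points.

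Alice's $k$ queried points form a fair set, and all shifts are below $1/(4n)$. Hence
$$\mathrm{OPT}\le3g^{1/d}\varphi(kg)\le12\,(k/u)\,(s/u)^{1/d}\varphi(s).$$
Call a site *served* if an output center is within $1/2$ of its queried location. If $\lceil u/2\rceil$ sites are unserved, (1) shows that the cost is at least $u\varphi(n)/(16k)$.

An algorithm that beats the stated ratio thus serves at least $k-\lceil u/2\rceil+1$ sites. At most $k-u$ of them are served by group $l^\circ$. In at least $q=\lfloor u/2\rfloor+1$ sites, the output therefore contains Alice's queried point, in a group other than $l^\circ$. Bob reads its shift. Lemma 4 with $w=3$ gives $s\ge g(2q-1)\ge gu>s$, a contradiction. ∎

### 5.2 Arbitrary Metrics

Let $X$ be any metric space with at least $s>k$ points. For an $s$-point set $A\subseteq X$, let $\mu(A)$ be its least distance. Let $\operatorname{opt}(A)$ be the least cost of serving $A$ by $k$ of its own points, without quotas. Define
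$$\beta_X(s)=\sup_A\frac{\mu(A)\,\varphi(n)}{\operatorname{opt}(A)}.$$

**Theorem 4.** *Let $4k\le s\le n/2$. On streams from $X$, Algorithm 1 with budget $ms$ and exhaustive search has ratio at most $1+24\beta_X(s)$. Every randomized one-pass algorithm with at most $s/35$ bits has ratio at least $\beta_X(s)/(24\min_lk_l)$.*

*Proof.* Without an overflow, the algorithm is exact. At the last overflow, some group holds an $s$-point set $A$ with $\mu(A)\ge\mu$. Moving each optimal center to its nearest point of $A$ at most doubles the distances of the points of $A$. So $\operatorname{opt}(A)\le2\,\mathrm{OPT}$, and $2\lambda\varphi(n)=4\mu\varphi(n)\le8\beta_X(s)\mathrm{OPT}$. Lemmas 1 and 3 give the upper bound.

For the lower bound, fix $A$, with distinct optimal centers $c_1,\dots,c_k$ and clusters $A_1,\dots,A_k$. In each cluster, call the nearer half of the non-center points *eligible*, rounding up. There are at least $(s-k)/2\ge3s/8$ eligible points.

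If $a\in A_i$ is eligible, at least $|A_i|/2$ points of $A_i$ are as far from $c_i$ as $a$ is. By (1), $\operatorname{dist}(a,c_i)\varphi(|A_i|)\le2\operatorname{opt}(A)$. Replacing $c_i$ by $a$ therefore serves $A$ at cost at most $3\operatorname{opt}(A)$.

Let $l^\circ$ have the smallest quota, and let $l^*$ be another group. Alice has one bit per eligible point. She sends the point in group $l^*$ if the bit is one, and in group $l^\circ$ otherwise.

Bob, querying $a\in A_i$, reserves one quota unit of $l^*$. He assigns the other $k-1$ units to the centers $c_j$ with $j\ne i$. At each center whose unit is not from $l^\circ$, he sends one point of that unit's group. He splits the rest of the stream evenly among $a$ and the other $k_{l^\circ}$ centers, all in group $l^\circ$. Each of these heavy locations receives at least $n/(8k_{l^\circ})$ points.

If the bit is one, then $\mathrm{OPT}\le3\operatorname{opt}(A)$. A fair set without a group-$l^*$ point at $a$ leaves one of the $k_{l^\circ}+1$ heavy locations without a center. It therefore costs at least $\mu(A)\varphi(n)/(8k_{l^\circ})$. A ratio below the quotient of these two costs reveals the bit, which requires at least $3s/104>s/35$ bits by Lemma 4. Take the supremum over $A$. ∎

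## 6 Streaming Nearly Random Datasets

The hard streams present a center before the points that need it. To measure how much control over the order this takes, we use the bounded adversary of Guha and McGregor (2009), which Lang (2018) applied to facility location.

Points are *drawn* in uniformly random order and *released* to the algorithm by an adversary. Whenever a point is drawn, at most $t$ earlier points may be unreleased. The adversary knows $S$ and the past draws, but not the future draws or the algorithm's coins. Thus $t=0$ is random order, and $t=n$ is arbitrary order.

In this section, nonzero distances lie in $[1,\alpha]$, and $n$, $k$ and $\alpha\ge2$ are known. Put $L=\lfloor\log_2n\rfloor+1$ and $T=\min\{n,36tL^2\}$.

**Theorem 5.** *Let $0<\epsilon\le1$, $0\le t\le n$ and $2mk\le s\le n$.*

1. *In dimension $d$, a one-pass algorithm with exhaustive search has ratio at most $1+\epsilon+128B(T,s)$ with probability at least $2/3$. It stores $O\big(s+(768/\epsilon)^d\,mk\log^3n\log\alpha\big)$ points. In random order, the ratio is $1+\epsilon$.*
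2. *If $s\le t/120$, every one-pass algorithm with $s$ bits has ratio at least $1+cB(t,s)$ in some space of doubling dimension at most $d$ with $\alpha$ polynomial in $t$.*

The algorithm samples *anchors* to find dense areas early, and then keeps independent sets around them. Sampling for this purpose goes back to Meyerson (2001) and Mettu and Plaxton (2004). Put $\gamma=\epsilon/24$ and $K=72kL^2$.

> **Algorithm 2: Independent sets around sampled anchors**
>
> Run Algorithm 1 with budget $s$, using its points only as possible centers. For each level $j\in\{1,2,4,\dots,2^{L-1}\}$ and scale $\rho\in\{0,1,2,4,\dots,2^{\lceil\log_2\alpha\rceil}\}$, keep sets $Q_{j,\rho}$ and $\Gamma_{j,\rho}$, initially empty. For each arriving $x$:
>
> 1. Sample $x$ at each level $j$ independently, with probability $p_j=\min\{1,K/j\}$.
> 2. For each pair $(j,\rho)$, insert $x$ into $Q_{j,\rho}$ if it is sampled at level $j$, $\operatorname{dist}(x,Q_{j,\rho})>2\rho$, and $|Q_{j,\rho}|<k+2K$.
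> 3. Say that $(j,\rho)$ *captures* $x$ if now $\operatorname{dist}(x,Q_{j,\rho})\le4\rho$. In that case, insert $x$ into $\Gamma_{j,\rho}$ with weight zero, unless this set has a point of the same group within $\gamma\rho$.
> 4. Choose a capturing pair with the smallest $\rho$. Let $\pi(x)$ be a point of $\Gamma_{j,\rho}$ within $\gamma\rho$ of $x$, and add one to its weight.

Step 4 is well defined, because level $1$ captures every point at the largest scale.

Let $r_1\ge\dots\ge r_n$ be the distances of the points to $C^*$. For each level $j$, let $\rho_j$ be the smallest scale that is at least $r_j$. Then $\rho_j\le2r_j$. Call a point *near* at level $j$ if it is within $\rho_j$ of $C^*$. At most $j-1$ points are not near. We assign every optimal center to itself.

**Lemma 7.** *With probability at least $2/3$, the following hold at every level $j$.*

1. *The pair $(j,\rho_j)$ captures all but at most $j$ near points.*
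2. *It captures $o(x)$ for all but at most $j+36tL^2$ near points $x$.*

*At level $1$, there are no exceptions.*

*Proof.* Fix $j$, and write $p=p_j$ and $\rho=\rho_j$. Let $P_i$ be the set of near points assigned to the optimal center $o_i$, and let $n_i=|P_i|$. Each $P_i$ contains $o_i$ and has diameter at most $2\rho$, so it supplies at most one anchor.

The expected number of sampled points that are not near is at most $K$. By a Chernoff bound, this number exceeds $2K$ with probability at most $e^{-K/3}\le1/(9L)$. Outside this event, the size limit in Step 2 never prevents an insertion.

Call $P_i$ *active* once one of its sampled points has been released. If no insertion is prevented, that point and all later points of $P_i$ are captured. When $p=1$, every near point is therefore captured. This covers level $1$. Now assume $p=K/j<1$.

Let $U$ count the near points released before the first sampled point of their set $P_i$, counting all of $P_i$ if none is sampled. The order is independent of the coins, so $\mathbb E U\le k/p$. Hence $\Pr[U>j]\le k/K\le1/(9L)$, which gives the first claim.

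For the second claim, let $Z$ be the total size of the sets $P_i$ that are inactive when $o_i$ is drawn. Consider the moment just before draw $\tau+1$, where $1\le\tau<n$. Let $b_i$ be the number of points of $P_i$ drawn so far. Each drawn point of an inactive set is either withheld or counted by $U$. Thus
$$\sum_{i\text{ inactive}}b_i\le t+U.$$
The variable $b_i$ is hypergeometric, with mean $\nu_i=n_i\tau/n$ and variance at most $\nu_i$. Also,
$$\frac{\nu_i}{2}\le b_i+\frac{(b_i-\nu_i)^2}{2\nu_i},$$
since the difference is $b_i^2/(2\nu_i)$. Sum this over the inactive sets, extend the sum of the squared terms to all sets, and take expectations:
$$\mathbb E\sum_{i\text{ inactive}}n_i\le\frac{2n}{\tau}\Big(t+\frac kp+\frac k2\Big).$$
Given the past and the coins, each undrawn center comes next with probability $1/(n-\tau)$. The first draw contributes at most one to $\mathbb E Z$. Since $\sum_{\tau=1}^{n-1}n/(\tau(n-\tau))\le2L$,
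$$\mathbb E Z\le1+4L\Big(t+\frac kp+\frac k2\Big)\le4L\Big(t+\frac{2k}p\Big)=\frac{36tL^2+j}{9L}.$$
So $Z>36tL^2+j$ with probability at most $1/(9L)$. A center whose set is active when it is drawn is captured when it is released, provided no insertion is prevented. A union bound over three events at each of the $L$ levels completes the proof. ∎

*Proof of Theorem 5.* By (2), each anchor accounts for at most $(32/\gamma)^d$ points of any one group in $\Gamma_{j,\rho}$. At scale $0$ it accounts for at most one. There are $O(L\log\alpha)$ pairs, each with $O(kL^2)$ anchors. This gives the memory bound.

Assume the event of Lemma 7, and sort the vectors $e$ and $f$ of Lemma 3 in decreasing order. At each level $j$, fewer than $2j$ entries of $e$ exceed $2\gamma r_j$, and fewer than $T+2j$ entries of $f$ do. No entry of either exceeds $2\gamma r_1$. For $i\ge2$, the largest level $j\le i/2$ satisfies $j\ge\lceil i/4\rceil$. Therefore, for all indices in range,
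$$e_i\le2\gamma\,r_{\lceil i/4\rceil},\qquad f_{T+i}\le2\gamma\,r_{\lceil i/4\rceil}.$$
The vector $(r_{\lceil i/4\rceil})_i$ is a sum of four vectors of norm at most $\mathrm{OPT}$. The first $T$ entries of $f$ are at most $2\lambda$ by Lemma 1. With Lemma 2, we obtain
$$\|e\|\le8\gamma\,\mathrm{OPT},\qquad\|f\|\le\big(8\gamma+128B(T,s)\big)\mathrm{OPT}.$$
Lemma 3 with $\kappa=1$ gives the first claim.

For the second claim, take the instance of Theorem 2 with $t$ points, for the norm restricted to $t$ coordinates. Add $n-t$ copies of an outpost of group $l^\circ$. These copies cost nothing when every region has a center, so the gap is unchanged. The adversary releases the copies as they are drawn and withholds the other $t$ points. It then releases those points in the hard order. Alice can simulate the initial copies, so the reduction still applies. ∎

For fixed $m,k,d,z,\epsilon$ and polynomial $\alpha$, the memory for the $\ell_z$ objective is thus $(t+1)^{d/(d+z)}$, up to factors polylogarithmic in $n$.

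Random order also helps without a bound on the dimension. With $\gamma=8$, each anchor accounts for at most one point per group in any metric. For $t=0$, the same proof then gives ratio $193$ with $O(mk\log^3n\log\alpha)$ points.

## 7 Conclusion

We determined the one-pass trade-off between memory and ratio for fair clustering under every symmetric norm in doubling metrics, up to constant factors and the size of a stored point. Per-group independent sets attain it. For $k$-median and $k$-means, the memory is polynomial in the number of points that an adversary can delay, so the small summaries known for fair $k$-center have no counterpart in worst-case order.

Two questions remain. In Euclidean space we obtain the exponent of $n$, but not the exact dependence on $\epsilon$ as the ratio tends to one. In nearly random order, our bounds differ by logarithmic factors.
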